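# CoinColor: Stochastic Coloring with a Cheeger-type Guarantee on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *StochColor* algorithm tries to partition a graph by letting each node copy the color of a random neighbor, with noise of rate $\beta$. Its Markov chain mixes rapidly, but its most likely states are constant, and its stationary samples can miss well separated clusters. We show that the same rule, in a lazy synchronous form with an unlimited palette and $\beta\le 1/2$, does partition graphs once the coins are attached to the colors instead of the nodes.

On every weighted graph with $n$ nodes the new chain mixes in $O(\beta^{-1}\log n)$ rounds. In expectation, a stationary sample cuts an $O(\sqrt{\beta\log n})$ fraction of the edge weight and nearly respects any given set of conductance much smaller than $\beta$. It nearly recovers such a set as one color class if the set's inner conductance is much larger than $\sqrt{\beta\log(n/\beta)}$. On unweighted graphs of bounded degree, its expected cut is at most a constant times the square root of that of any coupling of the rule. On a Cayley graph, neighbors agree with probability tending to one as $\beta\to0$ if and only if the graph is Liouville.

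*Key words and phrases.* Graph partitioning, noisy voter model, label propagation, evolving sets, random walk entropy.

## 1. Introduction

Pathak, Banerjee and Srivastava (2010) proposed to partition a graph by running a random coloring process in which each node looks only at its neighbors and the number of parts is not an input. They wanted three things from it: rapid mixing, one color on each well connected region, and different colors on weakly joined regions. They proved the first and supported the other two by experiments.

This paper gives a process, *CoinColor*, for which quantitative forms of all three hold on every weighted graph. Each node still copies a random neighbor or takes a new color. What changes is the joint law of these choices: all nodes that consider a given color consult the same coin. A color with a long boundary then gains or loses much territory at once. An entropy argument shows that a stationary state cannot sustain such fluctuations, so boundaries are short. Because the law of each single update is unchanged, colors still cross a sparse cut no faster than a random walk does.

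The guarantees are in expectation. They require lazy synchronous updates, an unlimited palette and $\beta\le1/2$. They assume nothing about the degrees, the number of clusters or the cluster sizes.

Section 2 reviews earlier work. Section 3 defines the process, proves the main theorem, and turns samples into an expander decomposition. Section 4 compares the process with all other couplings of the rule and proves the Liouville criterion. Section 5 lists what remains open.

## 2. Related Work

The StochColor chain is the noisy voter model (Granovsky and Madras 1995), whose mixing is well understood (Cox et al. 2016; Caddeo and Lubetzky 2025). With independent updates it forms large single-colored regions only in special geometries. On $\mathbb Z^d$ the noiseless model clusters only for $d\le2$ (Holley and Liggett 1975).

Label propagation (Raghavan et al. 2007) is a widely used relative. Its guarantees concern special inputs, such as dense planted models (Kothapalli et al. 2013) and regular graphs with two strongly expanding communities (Cruciani et al. 2019). Averaging dynamics keep real numbers at the nodes and assume a global cluster structure with regularity or balance conditions (Becchetti et al. 2017, 2019; Sun and Zanetti 2017). In some of these settings averaging tolerates clusters of constant conductance, which our result does not. We know of no earlier label propagation process with a Cheeger-type guarantee on all graphs.

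The closest work concerns evolving sets (Morris and Peres 2005). Apart from noise, the youngest color of CoinColor is an evolving set. Andersen and Peres (2009) grow one such set from a seed and bound its conductance by the growth of its log-volume, and our entropy argument extends this idea. Zhu et al. (2013) recover one well connected cluster from a seed, under a gap condition like ours. Here many competing sets tile the whole graph and form a stationary, rapidly mixing chain.

A static random partition with a similar cut follows by combining correlated sampling (Kleinberg and Tardos 2002) with the entropy inequality of Benjamini et al. (2015). That construction uses the entire random walk distribution of each node. CoinColor keeps one color per node.

Fast expander decomposition algorithms use flows to make the parts true expanders (Saranurak and Wang 2019; Chang and Saranurak 2020; Chen et al. 2024). This includes the random walk method of Hanauer et al. (2024), which cuts an $O(\sqrt\beta\log^{5/2}n)$ fraction of the edges for inner conductance $\beta$. Section 3.3 obtains $O(\sqrt\beta\log^{3/2}n)$ without flows. The best flow methods have a better, nearly linear, dependence on $\beta$.

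## 3. Proposed Approach

Let $V$ have $n\ge2$ nodes, and let $M$ be a stochastic matrix on $V$ with a positive stationary distribution $\pi$. For an undirected weighted graph without isolated nodes, $M(u,v)=w_{uv}/w_u$ and $\pi(u)$ is proportional to the weighted degree $w_u$. Strongly connected directed graphs are covered as well. Logarithms are natural. Put
$$P=\frac{I+M}{2},\qquad Q(S,T)=\sum_{u\in S,\,v\in T}\pi(u)M(u,v).$$
Stationarity gives $Q(A,A^c)=Q(A^c,A)$.

The *conductance* of a nonempty set $A$ is $\phi(A)=Q(A,A^c)/\pi(A)$. Its *inner conductance* $\Phi(A)$ is the largest $\Phi\le1$ such that
$$Q(S,A\setminus S)+Q(A\setminus S,S)\ge2\Phi\,\pi(S)\quad\text{whenever } S\subset A,\ \pi(S)\le\pi(A)/2.$$
For a coloring $\sigma$, let
$$\operatorname{cut}_A(\sigma)=\frac1{\pi(A)}\sum_{u,v\in A}\pi(u)M(u,v)\mathbf 1\{\sigma(u)\ne\sigma(v)\},\qquad \operatorname{cut}=\operatorname{cut}_V .$$
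In an undirected graph, $\operatorname{cut}(\sigma)$ is the fraction of the edge weight that joins different colors.

### 3.1. Coloring with independent coins

The StochColor chain picks a node from a fixed positive distribution. With probability $\beta\in(0,1)$ the node takes a uniform color from a finite palette $C$. Otherwise it copies a neighbor chosen according to $M$. The intended partition is read from the most likely stationary state. Part (a) below is a consequence of standard voter duality.

**Proposition 1.** *Consider the stationary StochColor chain on a connected undirected graph.*

*(a) The most likely states are exactly the constant colorings.*

*(b) Suppose all weighted degrees are equal, nodes are picked uniformly, and $M$ has spectral gap $\gamma$. For disjoint nonempty sets $A,B$, let $A_c,B_c$ be their subsets of color $c$. Then*
$$\mathbb E\sum_{c\in C}\Big(\frac{|A_c|}{|A|}-\frac{|B_c|}{|B|}\Big)^2\le\frac{1/|A|+1/|B|}{\min(\gamma,1)}.$$

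**Proof.** (a) Trace each node's color back to the noise update that produced it. This splits $V$ into a random number $N$ of families, which receive independent uniform colors. The probability of $\sigma$ is therefore $\mathbb E[\,|C|^{-N}\mathbf 1\{\sigma\text{ is constant on each family}\}]$. Constant colorings maximize this, strictly because $\mathbb P(N=1)>0$.

(b) Let $x_c$ be the indicator vector of color $c$, projected orthogonally to the constants, and let $L=I-(1-\beta)M$. The one-step increments satisfy $\mathbb E[\delta x_c\mid\sigma]=-Lx_c/n$. Since only one uniformly chosen node can change, $\mathbb E\sum_c\delta x_c\,\delta x_c^{T}\preceq(2/n)I$.

For $\Gamma=\mathbb E\sum_cx_cx_c^T$, stationarity now gives $L\Gamma+\Gamma L\preceq2I$. Testing this on a top eigenvector of $\Gamma$ gives $\|\Gamma\|\le1/(\beta+(1-\beta)\gamma)$. Evaluate the quadratic form of $\Gamma$ at $\mathbf 1_A/|A|-\mathbf 1_B/|B|$. **Q.E.D.**

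For example, take two copies $A,B$ of a regular expander. Join corresponding nodes by edges weighted so that $\phi(A)=\log^{-3}n$. Then $\gamma=2\phi(A)$ for large $n$, and the sum in (b) has expectation $O(\log^3n/n)$ for every $\beta$ and every palette. A coloring that found the two clusters would make the sum equal to $2$.

Proposition 1 concerns the stationary law. The annealing stage of StochColor is a different, nonlinear dynamics, which we do not analyze.

### 3.2. Coloring with shared coins

From now on $0<\beta\le1/2$, and every noise update creates a new color. A color has a birthplace, an age, and a uniform random tag. For every round after its birth it also has a coin, uniform on $[0,1]$. All tags and coins are independent. Write $c\prec c'$ if $c$ is younger than $c'$, breaking ties by tags. Initial colors are ordered arbitrarily and come after all others.

For the current coloring $\sigma$, let
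$$p_v(c)=\sum_uP(v,u)\mathbf 1\{\sigma(u)=c\}.$$
Let $p_v(\prec c)$ and $p_v(\succ c)$ be the sums of $p_v$ over the earlier and the later colors.

> **Algorithm 1** One round of CoinColor$(M,\beta)$
>
> Let $U_c$ be the coin of color $c$ for this round. All nodes $v$ act simultaneously.
>
> 1. With probability $\beta$, independently of everything else, $v$ creates a new color and takes it.
> 2. Otherwise $v$ scans the colors with $p_v(c)>0$ in increasing order and takes the first one with
> $$U_c\le r_v(c):=\frac{p_v(c)}{1-p_v(\prec c)}.$$

The last color scanned has $r_v(c)=1$, so the scan always ends. We set $r_v(c)=0$ when $p_v(c)=0$. The ordered partition into color classes is a finite Markov chain. The product $\prod_{c'\prec c}(1-r_v(c'))$ telescopes to $1-p_v(\prec c)$, so given the past,
$$\mathbb P(v\text{ creates a color})=\beta,\qquad \mathbb P(v\text{ takes }c)=(1-\beta)p_v(c).\tag{3.1}$$
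If each color is painted with an independent uniform element of $C$, then (3.1) becomes the StochColor rule for the lazy matrix $P$.

Let $(X_t)$ be the walk with matrix $P$. Let $\tau$ be an independent time with $\mathbb P(\tau=a)=\beta(1-\beta)^a$ for $a\ge0$, so that $\mathbb E\tau\le1/\beta$. For a walk started at $v$, the pair $(\tau,X_\tau)$ has law
$$\rho_v(a,x)=\beta(1-\beta)^aP^a(v,x).$$

**Lemma 1.** *The chain has a unique stationary law. After $t$ rounds from any state it is within $n(1-\beta)^t$ of that law in total variation. In the stationary process, the age and birthplace of the color of $v$ have law $\rho_v$.*

**Proof.** By (3.1) and induction, the color of $v$ at time $t$ has age $a<t$ and birthplace $x$ with probability $\rho_v(a,x)$. Hence it is an initial color with probability $(1-\beta)^t$.

Run two copies from different states, using the same creation events and the same tags and coins for the created colors. The threshold $r_v(c)$ depends only on the positions of $c$ and of earlier colors. By induction on time, every created color occupies the same set in both copies. A union bound over the nodes gives the mixing estimate and uniqueness.

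Now start at time $-T$ and let $T\to\infty$, as in coupling from the past (Propp and Wilson 1996). By the same argument, the color of each node at each time almost surely stabilizes. The limit is a stationary process indexed by $\mathbb Z$ with the stated marginals. **Q.E.D.**

For a set $A$, let $\hat A$ be the union of the color classes born in $A$. The error with which a single class recovers $A$ is
$$\operatorname{err}(A)=\min\Big\{1,\ \min_c\frac{\pi(A\,\triangle\,\sigma^{-1}(c))}{\pi(A)}\Big\}.$$

**Theorem 1.** *Let $\sigma$ be a stationary sample of CoinColor with $0<\beta\le1/2$. For every nonempty $A\subset V$, with $s=\beta+\phi(A)$, the following hold.*

*(a) Cohesion:* $\ \mathbb E\operatorname{cut}_A(\sigma)\le14\sqrt{s\log(1+|A|)}$. *In particular,* $\mathbb E\operatorname{cut}(\sigma)\le14\sqrt{\beta\log(1+n)}$.

*(b) Separation:* $\ \mathbb E\,\pi(A\triangle\hat A)\le\pi(A)\phi(A)/\beta$.

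*(c) Recovery: if $\Phi(A)>0$, then*
$$\mathbb E\operatorname{err}(A)\le\frac{\phi(A)}\beta+\frac{90\,s\log(1+|A|/s)}{\Phi(A)^2}.$$

The bounds depend on the rest of the graph only through $\phi(A)$. In the example of Section 3.1, the choice $\beta=\log^{-2}n$ recovers both clusters with expected error $O(1/\log n)$.

The proof uses two more lemmas. Put $\xi_c=1-2U_c$, and let $I_v(c)$ indicate that $v$ takes the existing color $c$ in the next round.

**Lemma 2.** *Conditionally on the past,*
$$\mathbb E[I_v(c)\xi_c]\ge(1-\beta)p_v(c)\,p_v(\succ c),$$
*and for $c'\ne c$,*
$$-\mathbb E[I_v(c)\xi_{c'}]\ge(1-\beta)p_v(c)\,p_v(c')\,\mathbf 1\{c'\prec c\}.$$

**Proof.** We may assume $p_v(c)>0$. The event $I_v(c)=1$ is an intersection of independent events: $v$ creates no color, $U_c\le r_v(c)$, and $U_{c'}>r_v(c')$ for each $c'\prec c$. Given this event:

- $\xi_c$ has mean $1-r_v(c)\ge p_v(\succ c)$;
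- $\xi_{c'}$ has mean $-r_v(c')\le-p_v(c')$ for $c'\prec c$;
- $\xi_{c'}$ has mean $0$ for $c'\succ c$.

Multiply by the probability in (3.1). **Q.E.D.**

For a bounded variable $Y\ge0$ with mean $y>0$, write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-y\log y$. The variational inequality for entropy states that $\operatorname{Ent}(Y)\ge\lambda\mathbb E[Y\xi]-y\log\mathbb Ee^{\lambda\xi}$ for bounded $\xi$ and real $\lambda$. If $\mathbb Ee^{\lambda\xi}\le e^{\kappa\lambda^2/2}$ for all $\lambda$, optimizing over $\lambda$ gives
$$\operatorname{Ent}(Y)\ge\frac{(\mathbb E[Y\xi])^2}{2\kappa y}.\tag{3.2}$$
Since $\sinh\lambda/\lambda\le e^{\lambda^2/6}$, we may take $\kappa=1/3$ for $\xi_c$, and $\kappa=2/3$ for $\xi_c-\xi_{c'}$.

Laziness enters through one inequality. Let $v\in A$, and let $\mathcal C_A$ be the set of colors present in $A$. Keeping only the pairs that contain $\sigma(v)$, and using $p_v(\sigma(v))\ge1/2$, we get
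$$\sum_{c\prec c'\text{ in }\mathcal C_A}p_v(c)p_v(c')\ge\frac14\sum_{u\in A}M(v,u)\mathbf 1\{\sigma(u)\ne\sigma(v)\}.\tag{3.3}$$

**Lemma 3.** *Let $\nu=\pi(\cdot\mid A)$, $m_c=\nu(\sigma^{-1}(c))$, $\eta=1-\max_cm_c$ and $s=\beta+\phi(A)$. For stationary $\sigma$ and every $\theta>0$,*
$$\mathbb E\,\frac{\operatorname{cut}_A(\sigma)^2}{\min(1,\eta+s)+\theta}\le86\,s\log\Big(1+\frac{|A|}\theta\Big).$$

**Proof.** Put $z=\theta/|A|$, $\ell=\log(1+1/z)$ and
$$F(x)=(x+z)\log(1+x/z)-x.$$
Then $F(0)=0$ and $0\le F'\le\ell$ on $[0,1]$. We follow the potential $\Psi=\sum_cF(m_c)$ through one round, conditionally on the current state. For $c\in\mathcal C_A$, let $Z_c=\sum_{v\in A}\nu(v)I_v(c)$ be the new mass of $c$, and let $y_c=\mathbb EZ_c$.

*The loss.* Since $\pi P=\pi$, we have $y_c\ge(1-\beta)(m_c-o_c)$, where
$$o_c=\frac{Q(A^c,A\cap\sigma^{-1}(c))}{2\pi(A)}.$$
The $o_c$ sum to $\phi(A)/2$. Therefore
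$$\sum_{c\in\mathcal C_A}(m_c-y_c)_+\le s,\tag{3.4}$$
and so $\sum_{c\in\mathcal C_A}F(y_c)\ge\Psi-\ell s$.

The function $F$ differs from $(x+z)\log(x+z)$ by an affine function. Hence $\mathbb EF(Z_c)=F(y_c)+\operatorname{Ent}(Z_c+z)$. Colors outside $\mathcal C_A$ contribute nonnegative terms to the new potential $\Psi'$, so
$$\mathbb E\Psi'\ge\Psi-\ell s+\sum_{c\in\mathcal C_A}\operatorname{Ent}(Z_c+z).\tag{3.5}$$

*The gain.* Let $c_*$ be a color of largest mass. For $c\in\mathcal C_A\setminus\{c_*\}$, Lemma 2 gives
$$g_c:=\mathbb E[(Z_c+z)(\xi_c-\xi_{c_*})]\ge(1-\beta)\sum_{v\in A}\nu(v)\,p_v(c)\big[p_v(\succ c)+p_v(c_*)\mathbf 1\{c_*\prec c\}\big].$$
Sum this over $c$. Every pair of distinct colors in $\mathcal C_A$ appears: in the second term if its earlier member is $c_*$, and in the first term otherwise. By (3.3) and $\beta\le1/2$,
$$\sum_{c\ne c_*}g_c\ge\tfrac18\operatorname{cut}_A(\sigma).$$
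There are at most $|A|$ colors in $\mathcal C_A$, the $y_c$ sum to at most $1$, and $y_{c_*}\ge1-\eta-s$ by (3.4). Thus
$$\sum_{c\ne c_*}(y_c+z)\le\min(1,\eta+s)+\theta .$$
By (3.2) and the Cauchy–Schwarz inequality,
$$\sum_{c\in\mathcal C_A}\operatorname{Ent}(Z_c+z)\ge\frac34\sum_{c\ne c_*}\frac{g_c^2}{y_c+z}\ge\frac3{256}\cdot\frac{\operatorname{cut}_A(\sigma)^2}{\min(1,\eta+s)+\theta}.$$
Insert this in (3.5) and average over the stationary law, under which $\Psi$ and $\Psi'$ have the same mean. **Q.E.D.**

**Proof of Theorem 1.** (a) Lemma 3 with $\theta=1$ gives $\mathbb E[\operatorname{cut}_A(\sigma)^2]\le172\,s\log(1+|A|)$.

(b) By Lemma 1, $\mathbb E\,\pi(A\triangle\hat A)$ is the probability that exactly one of $X_0,X_\tau$ lies in $A$, when $X_0\sim\pi$. Each step crosses between $A$ and $A^c$ with probability $Q(A,A^c)$, and $\mathbb E\tau\le1/\beta$.

(c) Every color other than $c_*$ has $m_c\le1/2$. Summing the definition of $\Phi(A)$ over these colors gives $\operatorname{cut}_A(\sigma)\ge\Phi(A)\eta$. Apply Lemma 3 with $\theta=s$, and use $\eta^2/(\eta+2s)\ge\eta-2s$. Since $s\le3/2$, we have $\ell=\log(1+|A|/s)>1/2$, and so
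$$\mathbb E\eta\le2s+\frac{86s\ell}{\Phi(A)^2}\le\frac{90s\ell}{\Phi(A)^2}.$$

Let $\Lambda=\pi(A\triangle\hat A)/\pi(A)$. If $c_*$ was born in $A$, its class lies in $\hat A$, so $\operatorname{err}(A)\le\eta+\Lambda$. Otherwise its class is disjoint from $\hat A$. Then $1-\eta\le\Lambda$, and again $\operatorname{err}(A)\le1\le\eta+\Lambda$. Now use (b). **Q.E.D.**

### 3.3. Computing partitions from the coloring process

A single sample already competes with any partition of the graph, with a bound that does not involve $n$.

**Corollary 1.** *Let $\mathcal Q$ be a partition with cut $\varepsilon$ whose parts have at most $k$ nodes. A stationary sample satisfies*
$$\mathbb E\operatorname{cut}(\sigma)\le\varepsilon+14\sqrt{(\beta+\varepsilon)\log(1+k)}.$$
*Outside a set of nodes of expected $\pi$-weight at most $\varepsilon/\beta$, its color classes refine $\mathcal Q$.*

**Proof.** We have $\operatorname{cut}(\sigma)\le\varepsilon+\sum_{A\in\mathcal Q}\pi(A)\operatorname{cut}_A(\sigma)$ and $\sum_A\pi(A)\phi(A)=\varepsilon$. Apply Theorem 1(a) and Jensen's inequality. For the second claim, discard $\bigcup_A(A\setminus\hat A)$ and apply Theorem 1(b). **Q.E.D.**

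Theorem 1 does not assert that every color class is well connected inside. On undirected graphs this can be enforced with several samples and an averaging step. In Algorithm 2, the *confined walk* on $A$ stays in place whenever it would leave $A$. It is reversible with respect to $\nu=\pi(\cdot\mid A)$. The constant $K$ is absolute and sufficiently large.

> **Algorithm 2** GetPartitions$(G,\beta)$
>
> Start with the single active part $V$. In each of $\lceil K\log n\rceil$ levels, treat every active part $A$ as follows, using the confined walk on $A$.
>
> 1. Draw $\lceil K\log n\rceil$ stationary samples $\sigma_i$ and nodes $u_i\sim\nu$, all independently. Let $B$ be the set of $v$ with $\sigma_i(v)=\sigma_i(u_i)$ for at least 97% of the indices $i$.
> 2. If $\nu(B)<0.95$, replace $A$ by the color classes of a fresh sample.
> 3. Otherwise compute $f=\sum_a\beta(1-\beta)^aP^a\mathbf 1_B$ and draw $\lambda$ uniformly from $[1/4,1/2]$. Output $T=\{f\ge\lambda\}$. Keep $A\setminus T$ active if it is nonempty.
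>
> Output any parts that are still active at the end.

Selecting nodes by the mixing of their walks also appears in Chang and Saranurak (2020). Summing the PageRank equation over a set, as we do next, appears in Andersen and Chung (2007).

**Lemma 4.** *Let $M$ be reversible and $B\subset V$. Let $f(v)=\mathbb P_v(X_\tau\in B)$ and $T=\{f\ge\lambda\}$, with $\lambda$ uniform on $[1/4,1/2]$.*

*(a) The partition $\{T,T^c\}$ has expected cut at most $6\sqrt\beta$.*

*(b) Suppose $\pi(B)\ge0.95$, and that from each $v\in B$ the law of $X_\tau$ is within $0.05$ of $\pi$ in total variation. Then $B\subset T$ and $\Phi(T)\ge\beta/10$.*

**Proof.** The function $f$ satisfies
$$\beta(f-\mathbf 1_B)=(1-\beta)(Pf-f).\tag{3.6}$$

(a) By (3.6) and $0\le f\le1$,
$$\sum_{u,v}\pi(u)M(u,v)(f(u)-f(v))^2=4\langle f,f-Pf\rangle_\pi=\frac{4\beta}{1-\beta}\langle f,\mathbf 1_B-f\rangle_\pi\le2\beta .$$
Nodes $u,v$ are separated with probability at most $4|f(u)-f(v)|$. By Cauchy–Schwarz the expected cut is at most $4\sqrt{2\beta}$.

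(b) We have $f\ge0.9$ on $B$, so $B\subset T$. Since $\tau$ is memoryless, a walk that visits $T^c$ by time $\tau$ ends outside $B$ with conditional probability at least $1/2$. From $v\in B$, such a visit therefore has probability at most $0.2$.

Let $S\subset T$ with $\pi(S)\le1/2$, and put $q=Q(S,T\setminus S)$. From $v\in S\cap B$ the walk ends outside $S$ with probability at least $0.45$. So with probability at least $1/4$ it takes a step from $S$ to $T\setminus S$. A stationary walk takes at most $q/(2\beta)$ such steps on average. Hence $\pi(S\cap B)\le2q/\beta$.

Now sum (3.6) over $S$ with weights $\pi$. Edges inside $S$ cancel by reversibility, and edges from $S$ to $T^c$ contribute negatively. Thus
$$\beta\big(\pi(S)/4-\pi(S\cap B)\big)\le q/2 .$$
Together the two bounds give $q\ge\beta\pi(S)/10$. **Q.E.D.**

**Theorem 2.** *On a simple unweighted undirected graph without isolated nodes, Algorithm 2 returns a partition of expected cut $O(\sqrt\beta\log^{3/2}n)$. With probability at least $1-1/n$, every part has inner conductance at least $\beta/10$.*

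**Proof.** By Theorem 1(a) and Lemma 4(a), each level adds $O(\sqrt{\beta\log n})$ to the expected cut.

In an active part let $\alpha(v)=\mathbb P(\sigma_i(v)=\sigma_i(u_i))$. By Hoeffding's inequality, with probability at least $1-1/(2n)$ all the frequencies in step 1, at all levels, are within $0.02$ of $\alpha$. When they are, $\alpha\ge0.95$ on $B$ and $\alpha\le0.99$ on $A\setminus B$.

By Lemma 1, the birthplace of $\sigma_i(u_i)$ has law $\nu$, and that of $\sigma_i(v)$ has the law of $X_\tau$ from $v$. These laws are within $1-\alpha(v)$ in total variation. So Lemma 4(b) applies in step 3, giving $\Phi(T)\ge\beta/10$ and $\nu(A\setminus T)\le0.05$. Confining the walk does not change $\Phi(T)$.

In step 2 the masses of the new parts satisfy
$$\mathbb E\sum_cm_c^2=\sum_v\nu(v)\alpha(v)\le1-\tfrac1{2000}.$$
Consider $\sum_{A\text{ active}}\pi(A)^2$, set to zero once some frequency is inaccurate. Each level multiplies its expectation by at most $1-1/2000$. A nonempty part has $\pi(A)\ge n^{-2}$. By Markov's inequality, the probability that all frequencies are accurate and some part is still active at the end is at most $1/(2n)$. **Q.E.D.**

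### 3.4. Parameter Settings

**3.4.1. *Parameter $\beta$.*** Fix $\delta\in(0,1)$. By Theorem 1(c), a cluster $A$ is recovered with expected error $O(\delta)$ whenever
$$\phi(A)\le\delta\beta\qquad\text{and}\qquad\beta\log(|A|/\beta)\le\delta\,\Phi(A)^2 .$$
Any $\beta$ in this range works, and one sample serves all such clusters. Newly created singletons hold an expected fraction $\beta$ of the weight, so the raw number of classes is not an estimate of the number of clusters.

**3.4.2. *Number of rounds.*** By Lemma 1, $\lceil\beta^{-1}\log(n/\delta)\rceil$ rounds give a sample within $\delta$ of stationarity. On a graph with $m$ edges, a round takes $O(m\log n)$ operations. Truncating the runs and the series for $f$ after $O(\beta^{-1}\log(n/\beta))$ steps changes the output of Algorithm 2 with probability at most $\beta/n^2$. For the series this holds because $\lambda$ has a bounded density. The algorithm then takes $O(m\beta^{-1}\log^4(n/\beta))$ arithmetic operations.

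**3.4.3. *The coins.*** Algorithm 1 uses neither $n$ nor $\pi$, and it needs no global source of randomness. The node that creates a color can draw its coins for the rest of the run, and they then travel with the color. If a public random source is available, only the name of the color has to be sent.

## 4. Comparisons

### 4.1. Methodology

We compare CoinColor with every way of correlating the updates. A *voter coupling* is a stationary process of colorings in which each node obeys (3.1) given the past, and each created color differs from all others. The joint law of the updates is arbitrary and may be designed with full knowledge of the graph. The induction in Lemma 1 shows that in every voter coupling the age and birthplace at $v$ have law $\rho_v$.

The comparison is made through the entropy of the random walk:
$$H_a=-\sum_{v,x}\pi(v)P^a(v,x)\log P^a(v,x),\qquad H=\sum_{a\ge0}\beta(1-\beta)^aH_a .$$

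### 4.2. Finite graphs

**Theorem 3.** *Let $\sigma$ be a stationary sample of CoinColor, and let $\sigma^*$ be a sample of any voter coupling with the same $\beta\le1/2$. Let $p_*$ be the least positive entry of $P$. Then*
$$\mathbb E\operatorname{cut}(\sigma)\le5\sqrt{\beta(1+H)},\qquad\mathbb E\operatorname{cut}(\sigma^*)\ge\frac{\beta H}{\log(e/p_*)}.$$
*In particular, on a simple unweighted graph of maximum degree $\Delta$,*
$$\mathbb E\operatorname{cut}(\sigma)\le5\sqrt{\log(15\Delta)\;\mathbb E\operatorname{cut}(\sigma^*)} .$$

**Proof.** *Upper bound.* Fix $x$, and follow the color $c$ created at $x$ at time $0$ in the stationary process. Let $S_a$ be its class at time $a$, with $S_a=\emptyset$ if no color was created. At time $a$ put
$$N_a=\pi(S_a),\qquad b_a=\sum_v\pi(v)p_v(c)p_v(\succ c),\qquad e_a=\mathbb E\Big[N_a\log\frac{N_a}{\pi(x)}\Big].$$
Terms with $S_a=\emptyset$ are read as zero. We have $e_0=0$ and $\mathbb EN_a=\beta(1-\beta)^a\pi(x)$.

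By Jensen's inequality and $\pi P^a=\pi$,
$$\sum_{v\in S_a}\frac{\pi(v)}{N_a}\log\frac{P^a(v,x)N_a}{\pi(x)}\le\log\sum_{v\in S_a}\frac{\pi(v)P^a(v,x)}{\pi(x)}\le0 .$$
Multiply by $N_a$ and take expectations, using $\mathbb P(v\in S_a)=\rho_v(a,x)$. This gives
$$e_a\le-\beta(1-\beta)^a\sum_v\pi(v)P^a(v,x)\log P^a(v,x).\tag{4.1}$$

Given the past, $N_{a+1}$ has mean $(1-\beta)N_a$, and Lemma 2 gives $\mathbb E[N_{a+1}\xi_c]\ge(1-\beta)b_a$. Apply (3.2) with $\kappa=1/3$. Since $(1-\beta)\log(1-\beta)\ge-\beta$ and $\beta\le1/2$,
$$e_{a+1}\ge(1-\beta)e_a-\beta\,\mathbb EN_a+\tfrac34\,\mathbb E[b_a^2/N_a].$$
The series $\sum_a e_a$ converges absolutely. Summing over $a$,
$$\frac34\sum_a\mathbb E[b_a^2/N_a]\le\beta\pi(x)+\beta\sum_ae_a.\tag{4.2}$$

Now sum over $x$. By (4.1), the right side becomes at most $\beta(1+H)$. Each color has exactly one age and one birthplace, so stationarity and (3.3) give
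$$\sum_{x,a}\mathbb EN_a=1,\qquad\sum_{x,a}\mathbb Eb_a\ge\tfrac14\,\mathbb E\operatorname{cut}(\sigma).$$
Cauchy–Schwarz yields $(\mathbb E\operatorname{cut}(\sigma))^2\le\frac{64}3\beta(1+H)$.

*Lower bound.* Write $\|\cdot\|$ for total variation distance. Nodes of the same color have the same age and birthplace, so
$$\mathbb E\operatorname{cut}(\sigma^*)\ge D:=\sum_{u,v}\pi(u)M(u,v)\|\rho_u-\rho_v\|.\tag{4.3}$$
Let $\bar\rho_u=\sum_vP(u,v)\rho_v$. Expanding the relative entropy and using $H_0=0$,
$$\sum_{u,v}\pi(u)P(u,v)\,\mathrm{KL}(\rho_v\,\|\,\bar\rho_u)=\sum_a\beta(1-\beta)^a(H_{a+1}-H_a)=\frac{\beta H}{1-\beta}.\tag{4.4}$$

If $P(u,v)>0$, then $\rho_v\le\bar\rho_u/p_*$. For $1\le y\le1/p_*$ we have $y\log y\le(y-1)\log(e/p_*)$. Hence
$$\mathrm{KL}(\rho_v\,\|\,\bar\rho_u)\le\log(e/p_*)\,\|\rho_v-\bar\rho_u\| .$$
Finally,
$$\|\rho_v-\bar\rho_u\|\le\|\rho_v-\rho_u\|+\sum_{v'}P(u,v')\|\rho_u-\rho_{v'}\|.$$
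Each term on the right averages to $D/2$ under the weights in (4.4). So $\beta H\le D\log(e/p_*)$.

For the last claim, $p_*=1/(2\Delta)$. Also $\mathbb E\operatorname{cut}(\sigma^*)\ge\beta$, because a node that has just created a color disagrees with all its neighbors. Combine the two bounds and use $2e^2<15$. **Q.E.D.**

No coupling can remove the square root from Theorem 1(a). For integers $d,j\ge1$, take the torus $\mathbb Z_k^d$ with $k=20j$, and let $\beta=1/(2dj^2)$. Before reduction modulo $k$, the displacement of one coordinate at time $\tau$ has mean zero and variance at most $j^2$. By Chebyshev's inequality, its law on $\mathbb Z_k$ has an atom of mass at least $3/(20j)$. Some point has mass at most $1/(20j)$. This law is therefore at distance at least $1/(10j)$ from its unit shift. By (4.3), every voter coupling satisfies
$$\mathbb E\operatorname{cut}(\sigma^*)\ge\frac1{10j}=\frac1{10}\sqrt{\frac{2\beta\log n}{\log k}} .$$
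This matches Theorem 1(a) up to a factor $O(\sqrt{\log k})$, uniformly in $d$.

### 4.3. Infinite graphs

The construction in Lemma 1 works on any locally finite graph, and its law is invariant under automorphisms. A graph is *Liouville* if all its bounded harmonic functions are constant.

On a Cayley graph, let $H_a$ be the entropy of $P^a(o,\cdot)$, where $o$ is the identity. We use the entropy criterion of Derriennic (1980) and Kaimanovich and Vershik (1983): for a finite symmetric generating set, $h=\lim_aH_a/a$ exists, and $h=0$ if and only if the graph is Liouville.

**Theorem 4.** *For the Cayley graph of a group with a finite symmetric generating set, the following are equivalent.*

*(i) The graph is Liouville.*

*(ii) In stationary CoinColor, any two neighbors agree with probability tending to $1$ as $\beta\to0$.*

*(iii) Some family of voter couplings has this property.*

**Proof.** We repeat the proof of Theorem 3 with $\pi\equiv1$. The expected cut is replaced by
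$$\chi=\sum_vM(o,v)\,\mathbb P(\sigma(o)\ne\sigma(v)).$$

For the upper bound use only $x=o$. Then $\sum_a\mathbb EN_a=1$. Since $P$ is symmetric, (4.1) gives $0\le e_a\le\beta(1-\beta)^aH_a$, which is summable. Thus (4.2) holds. Let
$$g(v,x)=\mathbb E\sum_{c\text{ born at }x}p_v(c)p_v(\succ c).$$
Translation invariance gives $g(v,o)=g(o,v^{-1})$. By (3.3),
$$\sum_a\mathbb Eb_a=\sum_vg(v,o)=\sum_xg(o,x)\ge\chi/4.$$
So CoinColor has $\chi\le5\sqrt{\beta(1+H)}$.

For the lower bound use only $u=o$. Identity (4.4) still holds, because $P^a(v,\cdot)$ has entropy $H_a$ for every $v$. So every voter coupling has $\chi\ge\beta H/\log(e/p_*)$.

Since $H_a/a\to h$, we have $\beta H\to h$ as $\beta\to0$. The upper bound shows that (i) implies (ii), and the lower bound shows that (iii) implies (i). Clearly (ii) implies (iii). **Q.E.D.**

On $\mathbb Z^d$ we have $H_a\le d\log(2a+1)$, so neighbors disagree with probability $O(\sqrt{d\beta\log(1/\beta)})$. With shared coins, the voter rule clusters in every dimension as the noise vanishes.

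## 5. Conclusions and future directions

Once its coins belong to the colors, the copying rule of StochColor gives a rapidly mixing chain whose samples have a Cheeger-type partitioning guarantee. On unweighted graphs of bounded degree and on Cayley graphs, this single coupling achieves a vanishing cut whenever any coupling does.

Three questions remain open. We do not know whether the factor $\log(15\Delta)$ in Theorem 3 is needed. We do not know whether a bounded palette suffices, for example with one coin per connected single-colored region. Finally, an annealed version might remove the factor $\log|A|$ from the recovery condition.
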